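# WEAKLY CONTINUOUS NONMONOTONE VARIATIONAL INEQUALITIES AND ASYMPTOTICALLY INVARIANT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous déterminons les convexes sur lesquels toute inéquation variationnelle associée à un opérateur coercif et faiblement continu admet une solution. Le résultat vaut pour les convexes fermés des espaces de Hilbert et des sous-espaces fermés de $L^p[0,1]$, $1<p<\infty$, ainsi que pour les convexes faiblement compacts de tout espace de Banach.

ABSTRACT. We characterize, in two settings, the convex sets $K$ on which the variational inequality of every coercive, weakly continuous operator has a solution. No monotonicity is assumed. For closed convex sets in Hilbert spaces and in closed subspaces of $L^p[0,1]$, $1<p<\infty$, the condition is that $\operatorname{dist}(y+x_n-x,K)\to0$ whenever $y\in K$ and $x_n\to x$ weakly in $K$. For weakly compact convex sets in any Banach space, it is that $K$ be a Dunford–Pettis set. The existence half is proved for vector inequalities with moving cones and multivalued maps with compact acyclic values, when one of the two underlying spaces is reflexive.

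**1. Introduction.** The basic existence theorems for variational inequalities are due to Hartman and Stampacchia [14] and Browder [4]; see [13] for a recent finite dimensional account. Giannessi [12] introduced the vector form. Ansari [1] treated vector inequalities with nonmonotone multivalued maps, moving cones and an outer nonlinear map. His proof extracts a convergent subnet from a bounded net of operators and then passes to the limit in the pairing, which is assumed to be jointly continuous. In infinite dimensions the first step calls for weak topologies, and for these the pairing is usually only separately continuous. We ask what remains of the existence theorem without joint continuity.

The usual remedy is a condition on the operator $S$ that controls $\langle Sx_n,x_n\rangle$ along weakly convergent sequences. Examples are the pseudomonotonicity of Brezis [2, 3] and the semicontinuity required in Fan's inequality [8]; they are compared in [16]. Weak continuity of $S$ gives no such control. It is nevertheless sufficient for coercive *equations*, by Shinbrot [20]; see also [9]. It is not sufficient for inequalities on a Hilbert ball, by an example of Frasca and Villani [10]. Ricceri [18] obtained a positive result for sets with nonempty relative interior, under a coercivity condition involving compact sets. So the answer depends on the constraint set.

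We show that it is decided by one geometric property, which we call *asymptotic invariance*. In a reflexive space it reads
$$x_n\rightharpoonup x\ \text{ in }K,\quad y\in K\quad\Longrightarrow\quad \operatorname{dist}(y+x_n-x,\,K)\to0 .$$
In words, an oscillation that fits into $K$ at one point must fit at every point.

Let $K$ be closed and convex in a reflexive space, or weakly compact and convex in any Banach space. If $K$ is asymptotically invariant, every coercive weakly continuous problem is solvable (Theorem 2.1). If it is not, every such problem can be made unsolvable by a bounded, locally Lipschitz, weakly continuous perturbation (Theorem 2.2). This gives a characterization as soon as $K$ carries one coercive weakly continuous operator, as it does in the settings of the abstract (Theorem 2.3). It follows that the theorem of [1], for compact acyclic values and reflexive range spaces, holds in weak topologies exactly in the Banach spaces with the Dunford–Pettis property. It also follows that, on a bounded open set $\Omega\subset\mathbb R^m$, the zero obstacle problem in $W_0^{1,p}(\Omega)$ is solvable for all coercive weakly continuous operators exactly when $p>m$.

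Let $X$ and $Y$ be real Banach spaces and $K\subset X$ a convex set. The data are a multivalued map $T:K\to2^{L(X,Y)}$, maps $A:L(X,Y)\to L(X,Y)$ and $\eta:K\times K\to X$, and closed pointed convex cones $C(x)\subset Y$ with nonempty interior. The problem is to find $x_0\in K$ and $w_0\in T(x_0)$ such that
$$\langle Aw_0,\eta(x,x_0)\rangle\notin-\operatorname{int}C(x_0)\quad\text{for all }x\in K.\tag{P}$$
This is the extended generalized vector variational-like inequality of [1], with one $w_0$ for all $x$. Except in Corollary 2.2, we take $\eta(x,y)=x-y$.

Some condition on the values of $T$ is needed, although none is stated in [1, Theorem 2.1]. Indeed, the scalar problem on $[-1,1]$ with $A$ the identity, $T(x)=\{\operatorname{sgn}x\}$ for $x\ne0$ and $T(0)=\{-1,1\}$ has no solution. We shall assume the values to be compact and acyclic.

**Special cases.**

(i) For $Y=\mathbb R$, $C(x)=\mathbb R_+$, $A$ the identity and $T(x)=\{Sx\}$, we get the classical problem of finding $x_0\in K$ with
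$$\langle Sx_0,x-x_0\rangle\ge0\quad\text{for all }x\in K.\tag{VI}$$

(ii) For $K=X$, problem (VI) is the equation $Sx_0=0$ of [9, 20].

(iii) For a cone $K$, it is the complementarity problem: $Sx_0\ge0$ on $K$ and $\langle Sx_0,x_0\rangle=0$.

(iv) For the cone of nonnegative functions in $W_0^{1,p}(\Omega)$, it is the zero obstacle problem.

**2. Existence theory.** The following assumptions are in force throughout.

- $X$ and $Y\neq\{0\}$ are real Banach spaces, at least one of them reflexive.
- $K\subset X$ is nonempty, closed and convex, and either $X$ is reflexive or $K$ is weakly compact.

The biadjoint $w^{**}$ of each $w\in L(X,Y)$ then maps $X^{**}$ into $Y$. We give $L(X,Y)$ the topology of the seminorms $w\mapsto\|w^{**}z\|$, $z\in X^{**}$. This is pointwise convergence if $X$ is reflexive, and the weak topology of $X^*$ if $Y=\mathbb R$.

Weak convergence is written $\rightharpoonup$. The normal cone at $x\in K$ is
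$$N_K(x)=\{f\in X^*: f(v-x)\le0\text{ for all }v\in K\}.$$
A nonempty compact Hausdorff space is *acyclic* if its reduced rational Čech cohomology vanishes. Nonempty compact convex sets are acyclic.

**Definition 2.1.** An operator $S:K\to X^*$ is *weakly continuous* if it is weak-to-weak continuous on bounded subsets of $K$. It is *coercive* if
$$\langle Su,u-v\rangle/\|u\|\to\infty\quad\text{as }\|u\|\to\infty,\ u\in K,$$
uniformly for $v$ in bounded subsets of $K$. On a bounded set every operator is coercive.

**Definition 2.2.** For a weakly compact absolutely convex set $M\subset X^*$, put
$$|x|_M=\max_{f\in M}f(x),\qquad d_M(x)=\inf_{v\in K}|x-v|_M .$$
The set $K$ is *asymptotically invariant* if $d_M(y+x_n-x)\to0$ for every such $M$, every $y\in K$ and every sequence $x_n\rightharpoonup x$ in $K$.

The function $d_M$ is convex and Lipschitz. If $X$ is reflexive, it is enough to take for $M$ the unit ball of $X^*$, and then $d_M$ is the distance to $K$.

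**Definition 2.3.** A bounded set $H\subset X$ is a *Dunford–Pettis set* if every weakly null sequence in $X^*$ tends to $0$ uniformly on $H$. The space $X$ has the *Dunford–Pettis property* if all its weakly compact sets are Dunford–Pettis sets.

The spaces $L^1[0,1]$, $C[0,1]$ and $c_0$ have this property, and no infinite dimensional reflexive space has it [6].

We first record the classical results that will be used.

**Lemma 2.1.**

(a) (Eberlein–Šmulian [17, §2.8]) *In a Banach space, every sequence in a relatively weakly compact set $H$ has a weakly convergent subsequence. Every point of the weak closure of $H$ is the weak limit of a sequence in $H$.*

(b) (Krein–Šmulian [17, §2.8]) *The closed convex hull and the closed absolutely convex hull of such a set are weakly compact.*

(c) (Minimax theorem [21]) *If $M\subset X^*$ is weakly compact and convex and $D\subset X$ is convex, both nonempty, then*
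$$\inf_{x\in D}\max_{f\in M}f(x)=\max_{f\in M}\inf_{x\in D}f(x).$$

(d) (Vietoris–Begle [22, §6.9]) *A continuous surjection of compact Hausdorff spaces with acyclic fibres induces an isomorphism in rational Čech cohomology. In particular, a composition of two such maps has acyclic fibres.*

The next lemma is a form of the Eilenberg–Montgomery theorem [7].

**Lemma 2.2.** *Let $Q$ be a convex polytope in a finite dimensional space $E$, let $\Gamma$ be a compact Hausdorff space, and let $\pi:\Gamma\to Q$ be a continuous surjection with acyclic fibres.*

(a) *Every continuous $q:\Gamma\to Q$ agrees with $\pi$ at some point.*

(b) *For every continuous $\psi:\Gamma\to E^*$ there is $\gamma\in\Gamma$ with $\langle\psi(\gamma),z-\pi(\gamma)\rangle\ge0$ for all $z\in Q$.*

*Proof.* (a) We may assume that $\dim Q\ge1$ and identify $Q$ with a Euclidean ball by a homeomorphism. Suppose that $q$ and $\pi$ never agree. Following the ray from $q(\gamma)$ through $\pi(\gamma)$ gives a continuous map $\Gamma\to\partial Q$ that equals $\pi$ on $\Gamma_0=\pi^{-1}(\partial Q)$. Then the isomorphism $\tilde H^*(\partial Q)\to\tilde H^*(\Gamma_0)$ factors through $\tilde H^*(\Gamma)=0$, which is impossible.

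(b) Identify $E^*$ with $E$ by an inner product. Apply (a) with $q(\gamma)$ the point of $Q$ nearest to $\pi(\gamma)-\psi(\gamma)$. □

**Lemma 2.3.** *If $K$ is asymptotically invariant, the graph of $N_K$ is weakly sequentially closed in $X\times X^*$.*

*Proof.* Let $x_n\rightharpoonup x$, $f_n\rightharpoonup f$ and $f_n\in N_K(x_n)$. Let $M$ be the closed absolutely convex hull of the $f_n$. For $y,v\in K$,
$$f_n(y-x)=f_n(y+x_n-x-v)+f_n(v-x_n)\le|y+x_n-x-v|_M .$$
Hence $f_n(y-x)\le d_M(y+x_n-x)\to0$, and so $f(y-x)\le0$. □

The following lemma is the key to the converse. It turns any failure of asymptotic invariance into a sequence of functionals in which consecutive terms share a test point.

**Lemma 2.4.** *Suppose that $K$ is not asymptotically invariant. Then there are $y\in K$, $g\in X^*$, a weakly null sequence $(f_n)$ in $X^*$ and a bounded sequence $(v_n)$ in $K$ such that*
$$f_j(v_n-u)\ge4+g(u-y)\quad\text{for all }u\in K,\ n\ge1,\ j\in\{n,n+1\}.\tag{1}$$

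*Proof.* Take $M$ and $x_n\rightharpoonup x$ for which Definition 2.2 fails, with $M$ the unit ball if $X$ is reflexive. Put $e_n=x_n-x$ and
$$I=\{s\in[0,1]: d_M(u+se_n)\to0\text{ for every }u\in K\}.$$
The set $I$ is closed, contains $0$ and does not contain $1$. Let
$$\theta=\max I,\qquad \rho=\frac1{2-\theta}.$$
Since $1-\theta(2-\theta)=(1-\theta)^2>0$, we have $\theta<\rho<1$.

As $\rho\notin I$, there are $y\in K$ and $\delta>0$ with $d_M(y+\rho e_n)>2\delta$ along a subsequence, to which we pass. Lemma 2.1(c) gives $g_n\in M$ such that
$$g_n(y+\rho e_n-u)>2\delta\quad\text{for all }u\in K.$$
Passing to a further subsequence, assume that $g_n\rightharpoonup g\in M$. Then $f_n=g_n-g\in2M$ is weakly null, and
$$f_n(y+\rho e_n-u)>2\delta+g(u-y)-\rho g(e_n)\quad\text{for all }u\in K.\tag{2}$$

For fixed $n$, the three numbers
$$f_n(e_k),\qquad f_k(e_n),\qquad d_M(x+e_n+\theta e_k)$$
tend to $0$ as $k\to\infty$. For the third one this holds because $x+e_n\in K$ and $\theta\in I$. After one more extraction, we may assume that all three tend to $0$ when $k=n+1$ and $n\to\infty$.

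The choice of $\rho$ gives the identity
$$x+\rho(e_n+e_{n+1})=\rho\,(x+e_n+\theta e_{n+1})+(1-\rho)(x+e_{n+1}).$$
By convexity of $d_M$, there are therefore $v_n\in K$ with
$$|v_n-x-\rho(e_n+e_{n+1})|_M\to0.$$
They are bounded, since either $K$ is bounded or $|\cdot|_M$ is the norm.

It follows that $f_j(v_n-y-\rho e_j)\to0$ as $n\to\infty$, for $j\in\{n,n+1\}$. Also $g(e_j)\to0$. Combining this with (2), we get $f_j(v_n-u)\ge\delta+g(u-y)$ for all $u\in K$ once $n$ is large. Discard the initial terms and multiply $g$ and the $f_n$ by $4/\delta$. □

We also need coercive weakly continuous operators. The duality map of $L^p[0,1]$ is not weakly continuous for $p\ne2$. A substitute can be built from the weights used in classical proofs of square function inequalities [11].

**Lemma 2.5.** *There is a coercive weakly continuous operator $S:K\to X^*$ if $K$ is bounded, if $X$ is a Hilbert space, or if $X$ is isomorphic to a subspace of $L^p[0,1]$ with $1<p<\infty$.*

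*Proof.* In the first two cases take $S=0$ and the identity, respectively. Now let $X=L^p[0,1]$, and let $(h_n)$ be the Haar system in its usual order, with values in $\{0,\pm1\}$. For $u=\sum a_nh_n$ put
$$s_0=0,\qquad s_n=\Big(\sum_{j\le n}a_j^2h_j^2\Big)^{1/2},\qquad s=\lim s_n .$$
We use the square function theorem [11]: for $1<q<\infty$, a Haar series represents a function of $L^q$ exactly when its square function $s$ is in $L^q$, and the two $L^q$ norms are equivalent.

On the support of $h_n$, the function $s_n$ has a constant value $\sigma_n\ge|a_n|$. Define
$$Su=\sum_n\sigma_n^{p-2}a_nh_n,$$
omitting the terms with $\sigma_n=0$. For $\beta>0$ and $0\le t<1$, the ratio $(1-t^\beta)/(1-t)$ lies between $1$ and $\beta$. By telescoping, and with constants depending only on $\beta$,
$$\sum_n s_n^{2\beta-2}(s_n^2-s_{n-1}^2)\asymp s^{2\beta}.$$
With $\beta=p-1$, this shows that the square function of $Su$ is comparable to $s^{p-1}$. Hence $Su\in X^*$ and $\|Su\|\asymp\|u\|^{p-1}$. With $\beta=p/2$, it gives $\langle Su,u\rangle\asymp\|u\|^p$. These two estimates imply coercivity.

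Each Haar coefficient of $Su$ is a continuous function of finitely many coefficients of $u$, and $S$ is bounded on bounded sets. So $S$ is weakly continuous. For an isomorphic embedding $J:X\to L^p[0,1]$, use $J^*SJ$. □

We now prove the existence theorem. A direct Galerkin argument produces vectors that are normal only to finite dimensional sections of $K$, and Lemma 2.3 does not apply to those. We let instead an auxiliary unknown run through finite dimensional sets, and attach to it a point of $K$ and a true normal vector. This is a variant of Robinson's normal map [19], with a saddle point in place of the projection.

**Theorem 2.1.** *Suppose that $K$ is asymptotically invariant, or merely that the graph of $N_K$ is weakly sequentially closed. Let $\bar x\in K$ and $R>0$, and give $B=\{x\in K:\|x-\bar x\|\le R\}$ the weak topology. Assume that*

1° *each $C(x)$, $x\in B$, is a closed pointed convex cone with nonempty interior, and $W(x)=Y\setminus(-\operatorname{int}C(x))$ has closed graph in $B\times Y$,*

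2° *$T:B\to2^{L(X,Y)}$ is upper semicontinuous with compact acyclic values,*

3° *$A:L(X,Y)\to L(X,Y)$ is continuous,*

4° *$\langle Aw,x-\bar x\rangle\in C(x)$ whenever $x\in K$, $\|x-\bar x\|=R$ and $w\in T(x)$.*

*Then there are $x_0\in B$ and $w_0\in T(x_0)$ such that*
$$\langle Aw_0,x-x_0\rangle\notin-\operatorname{int}C(x_0)\quad\text{for all }x\in K.$$

*Proof.* We may assume that $\bar x=0$.

*Step 1: scalarization.* By 1°, the set $\{(u,b):b\in\operatorname{int}C(u)\}$ is open in $B\times Y$. Since $B$ is compact, a partition of unity gives a continuous $b:B\to Y$ with $b(u)\in\operatorname{int}C(u)$. By compactness again, there is $\varepsilon>0$ such that every $C(u)$ contains the ball of radius $\varepsilon$ about $b(u)$. Put
$$\Xi(u)=\{\xi\in Y^*:\ \xi\ge0\text{ on }C(u),\ \xi(b(u))=1\}.$$
This set is convex, is nonempty by separation, and lies in the ball of radius $1/\varepsilon$. Its elements are strictly positive on $\operatorname{int}C(u)$. A vector of $\operatorname{int}C(u)$ belongs to $C(u')$ for all $u'$ near $u$, so the graph of $\Xi$ is closed for the weak\* topology.

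Consequently
$$G=\{(u,w,\xi):u\in B,\ w\in T(u),\ \xi\in\Xi(u)\}$$
is compact, and its projection onto $B$ has the acyclic fibres $T(u)\times\Xi(u)$. Define
$$\varphi:G\to X^*,\qquad\varphi(u,w,\xi)=\xi\circ Aw.$$
For $z\in X^{**}$ we have $z(\xi\circ Aw)=\xi\big((Aw)^{**}z\big)$. The $\xi$ are bounded and $(Aw)^{**}z\in Y$ is norm continuous in $w$. Hence $\varphi$ is continuous for the weak topology of $X^*$. Let $M$ be the closed absolutely convex hull of $\varphi(G)$, which is weakly compact.

*Step 2: an auxiliary problem.* Let $Q\subset X$ be a convex polytope containing $0$. For $z\in Q$, let $\Sigma(z)$ be the set of pairs $(u,f)\in B\times M$ such that
$$f'(z-u)\le f(z-u')\quad\text{for all }u'\in B,\ f'\in M.\tag{3}$$
By Lemma 2.1(c) and the compactness of $B$, this set is nonempty. Each inequality in (3) is affine in $(u,f)$. Each also defines a closed subset of $Q\times B\times M$, because $Q$ is finite dimensional. So $\Sigma$ has convex values and compact graph.

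Let $\Gamma$ consist of all $(z,f,\gamma)$ with $z\in Q$, $\gamma=(u,w,\xi)\in G$ and $(u,f)\in\Sigma(z)$. This space is compact. Its projection onto $Q$ factors through the graph of $\Sigma$, and both factors have acyclic fibres. Lemma 2.2(b) therefore gives a point of $\Gamma$ at which $\psi=\varphi(\gamma)+f$ satisfies $\psi(z')\ge\psi(z)$ for all $z'\in Q$.

Taking $f'=-\varphi(\gamma)$ and $u'=u$ in (3), we get $\psi(z)\ge\psi(u)$. Thus
$$(\varphi(\gamma)+f)(z')\ge(\varphi(\gamma)+f)(u)\quad\text{for all }z'\in Q.\tag{4}$$

*Step 3: $f\in N_K(u)$.* Taking $f'=f$ in (3) shows that $u$ maximizes $f$ on $B$. By convexity, a maximizer on $B$ of norm less than $R$ is a maximizer on $K$. This settles the case $\|u\|<R$.

If $\|u\|=R$, then $\varphi(\gamma)(u)\ge0$ by 4°, and (4) with $z'=0$ gives $f(u)\le0=f(0)$. So $0$ also maximizes $f$ on $B$, hence on $K$, and $f(u)=f(0)$. Again $f\in N_K(u)$.

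*Step 4: the limit.* The polytopes $Q$ are directed by inclusion and cover $X$. The corresponding net $(\gamma_Q,f_Q)$ has a subnet converging in $G\times M$ to some $(\gamma_0,f_0)$, with $\gamma_0=(x_0,w_0,\xi_0)$.

The right side of (4) is bounded below independently of $Q$, because $B$ and $M$ are bounded. Hence the linear functional $\varphi(\gamma_0)+f_0$ is bounded below on $X$, and so it vanishes.

By Step 3 and Lemma 2.1(a), the pair $(x_0,f_0)$ is the weak limit of a sequence from the graph of $N_K$. Therefore $-\xi_0\circ Aw_0=f_0\in N_K(x_0)$, that is,
$$\xi_0\big(\langle Aw_0,x-x_0\rangle\big)\ge0\quad\text{for all }x\in K.$$
Since $\xi_0<0$ on $-\operatorname{int}C(x_0)$, the theorem follows. □

We turn to the converse. As in Klee's construction of fixed point free maps [15], we use an infinite polygonal ray, here the one through the functionals of Lemma 2.4. The motion along it must be continuous for the weak and the norm topologies at once.

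**Theorem 2.2.** *Suppose that $K$ is not asymptotically invariant. Then there are a map $F:X\to X^*$, a bounded set $V\subset K$ and $\kappa>0$ such that*

1° *$F$ has bounded range, is weak-to-weak continuous, and is locally Lipschitz for the norms,*

2° *for every $u\in K$ there is $v\in V$ with $\langle Fu,v-u\rangle\le-\kappa$.*

*If $S:K\to X^*$ is coercive and weakly continuous, then so is $S+\lambda F$, and (VI) for $S+\lambda F$ has no solution when $\lambda$ is large.*

*Proof.* Take $y,g,f_n,v_n$ from Lemma 2.4 and translate so that $y=0$. Let $V=\{0,v_1,v_2,\dots\}$. Choose $0<\kappa\le\frac12$ with $2\kappa|g(v_n)|\le1$ for all $n$.

Write $\chi(t)=\min\{1,\max\{0,t\}\}$. For $u\in X$ define
$$\alpha_1(u)=1,\qquad\alpha_n(u)=\chi\Big(\frac2\kappa\max_{|j-n|\le1}f_j(u)-1\Big)\quad(n\ge2),$$
$$\tau(u)=\begin{cases}0,&g(u)\ge-1,\\[2pt] \dfrac1{g(u)+2}-1,&-2<g(u)<-1,\\[6pt] \infty,&g(u)\le-2.\end{cases}$$
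Put $t_0=0$ and $t_n=\alpha_1+\dots+\alpha_n$. Let $c_n(u)$ be the length of $[t_{n-1},t_n]\cap[\tau,\tau+1]$, so that
$$c_n=\chi(t_n-\tau)-\chi(t_{n-1}-\tau),$$
with $c_n=0$ when $\tau=\infty$. Then $0\le c_n\le\alpha_n$ and $\sum c_n\le1$. Set
$$Fu=-2\kappa g-\sum_{n\ge1}c_n(u)f_n .$$

*Proof of 1°.* The range of $F$ is clearly bounded. Since $t_n\le n$, we may replace $\tau$ by $\min\{\tau,n\}$ in the formula for $c_n$. Thus $c_n(u)$ is a Lipschitz function of $g(u),f_1(u),\dots,f_{n+1}(u)$.

For $z\in X^{**}$, the series $\sum c_n(u)z(f_n)$ converges uniformly in $u$, because $z(f_n)\to0$. So $F$ is weak-to-weak continuous.

For fixed $u$ we have $f_j(u)\to0$, and the $f_j$ are bounded. On a small ball about $u$ we therefore have $f_j\le\kappa/2$ for all large $j$. Only finitely many $\alpha_n$, and so only finitely many $c_n$, are nonzero on that ball. Hence $F$ is Lipschitz there.

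*Proof of 2°.* Let $u\in K$. Suppose first that $g(u)\le-1$, and that $f_n(u)<\kappa$ whenever $c_n(u)>0$. Then $v=0$ works:
$$\langle Fu,0-u\rangle=2\kappa g(u)+\sum c_n(u)f_n(u)\le-2\kappa+\kappa=-\kappa .$$

In all other cases we claim that
$$g(u)>-2\quad\text{and}\quad c_k(u)+c_{k+1}(u)=1\text{ for some }k.\tag{5}$$
If $g(u)>-1$, then $\tau=0$ and $c_1=1$, so (5) holds. Otherwise there is $n$ with $c_n(u)>0$ and $f_n(u)\ge\kappa$. The first inequality gives $\tau<\infty$, that is, $g(u)>-2$. The second gives $\alpha_j(u)=1$ for all $j\ge1$ with $|j-n|\le1$. The interval $[\tau,\tau+1]\subset[0,\infty)$ thus overlaps $[t_{n-1},t_n]$, which has length $1$, as do its neighbours. It is therefore covered by two consecutive intervals, and (5) is proved.

By (5), $\sum c_n(u)f_n$ is a convex combination of $f_k$ and $f_{k+1}$. Now (1) gives
$$\langle Fu,v_k-u\rangle\le-2\kappa g(v_k)+2\kappa g(u)-4-g(u)\le-3-(1-2\kappa)g(u)\le-1\le-\kappa .$$

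*The last assertion.* Adding a map with bounded range preserves coercivity. The operator $S$ is bounded on bounded subsets of $K$, since these are relatively weakly compact. Together with coercivity, this gives $c\ge0$ such that $\langle Su,v-u\rangle\le c$ for all $u\in K$ and $v\in V$. By 2°, there is no solution for $\lambda>c/\kappa$. □

Combining the two theorems, we obtain the main result.

**Theorem 2.3.** *Suppose that there is at least one coercive weakly continuous operator on $K$. This holds if $K$ is weakly compact, if $X$ is a Hilbert space, or if $X$ is isomorphic to a subspace of $L^p[0,1]$, $1<p<\infty$. Then the following are equivalent:*

1° *$K$ is asymptotically invariant,*

2° *the graph of $N_K$ is weakly sequentially closed,*

3° *(P), with $\eta(x,y)=x-y$, has a solution for every admissible $Y$ and all data satisfying 1°–4° of Theorem 2.1,*

4° *(VI) has a solution for every coercive weakly continuous $S:K\to X^*$.*

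*Proof.* The three listed cases are covered by Lemma 2.5. Lemma 2.3 gives 1° ⇒ 2°, and Theorem 2.1 gives 2° ⇒ 3°. For 3° ⇒ 4° use special case (i); coercivity yields the boundary condition for large $R$. Theorem 2.2 gives 4° ⇒ 1°. □

On weakly compact sets, the criterion says that continuity of the pairing on compact sets cannot be dispensed with.

**Corollary 2.1.** *For a nonempty weakly compact convex subset $K$ of a Banach space $X$, the following are equivalent:*

1° *(VI) has a solution for every weakly continuous $S:K\to X^*$,*

2° *$K$ is a Dunford–Pettis set,*

3° *the pairing is jointly weakly continuous on $M\times K$ for every weakly compact $M\subset X^*$.*

*If $X$ is reflexive, these hold exactly when $K$ is norm compact.*

*Proof.* Let $H\subset X$ be any weakly compact Dunford–Pettis set and let $M\subset X^*$ be weakly compact. By Lemma 2.1(a), every sequence in $M$ has a subsequence that converges uniformly on $H$. By the Arzelà–Ascoli theorem,
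$$M\text{ is equicontinuous on }H\text{ for the weak topology.}\tag{6}$$
So 2° implies 3°. Conversely, 3° applied to a weakly null sequence together with its limit gives 2°.

If 2° holds, then (6) gives $|x_n-x|_M\to0$ whenever $x_n\rightharpoonup x$ in $K$. Hence $K$ is asymptotically invariant and 1° holds. In the reflexive case $M$ may be the unit ball, so that $K$ is norm compact. Norm compact sets clearly satisfy 2°.

Suppose finally that 1° holds and 2° fails. By Theorem 2.3, $K$ is asymptotically invariant. After extraction and scaling, there are $x_n\rightharpoonup x$ in $K$ and $f_n\rightharpoonup0$ with $f_n(e_n)\ge4$, where $e_n=x_n-x$. Let $M$ be the closed absolutely convex hull of the $f_n$. Starting from $y_0=x$, choose inductively $n_1<n_2<\cdots$ and $y_k\in K$ with
$$|f_{n_k}(y_{k-1})|<1,\qquad|f_{n_j}(e_{n_k})|<2^{-k}\ \ (j<k),\qquad|y_k-y_{k-1}-e_{n_k}|_M<2^{-k}.$$
For $k\ge j$ we then have $f_{n_j}(y_k)\ge-1+4-2\sum_{i\ge1}2^{-i}=1$. A weak cluster point $y$ of $(y_k)$ satisfies $f_{n_j}(y)\ge1$ for all $j$. This contradicts $f_n\rightharpoonup0$. □

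We can now return to the problem of [1] with a general $\eta$.

**Corollary 2.2.** *A Banach space $X$ has the Dunford–Pettis property if and only if (P) has a solution whenever*

1° *$K\subset X$ is nonempty, weakly compact and convex, and $Y\ne\{0\}$ is reflexive,*

2° *$C$, $T$ and $A$ satisfy 1°–3° of Theorem 2.1 with $B=K$,*

3° *$\eta:K\times K\to X$ is weak-to-weak continuous, affine in its first argument, and zero on the diagonal.*

*Proof.* If $X$ lacks the property, Lemma 2.1(b) gives a weakly compact convex set that is not a Dunford–Pettis set. Corollary 2.1 then gives a scalar problem with no solution.

Suppose that $X$ has the property. Form $G$ and $\varphi$ as in Step 1 of the proof of Theorem 2.1. By (6), applied to $H=\eta(K\times K)$, the function
$$a(\gamma,x)=\varphi(\gamma)\big(\eta(x,u)\big),\qquad\gamma=(u,w,\xi),$$
is continuous on $G\times K$. If (P) has no solution, the open sets $\{\gamma:a(\gamma,x)<0\}$, $x\in K$, cover $G$. Take a finite subcover, given by $x_1,\dots,x_k$, and a subordinate partition of unity $(\beta_i)$. Then $q(\gamma)=\sum\beta_i(\gamma)x_i$ satisfies $a(\gamma,q(\gamma))<0$ on $G$.

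Apply Lemma 2.2(a) to the part of $G$ lying over $\operatorname{conv}\{x_1,\dots,x_k\}$. It gives $\gamma=(u,w,\xi)$ with $q(\gamma)=u$. This contradicts $\eta(u,u)=0$. □

**Corollary 2.3.** *Let $K$ be a nonempty closed convex subset of a Hilbert space. Then (VI) is solvable for every coercive weakly continuous operator if and only if the metric projection $P_K$ is weakly sequentially continuous.*

*Proof.* We have $x=P_Kz$ exactly when $z-x\in N_K(x)$, and $P_K$ maps bounded sets to bounded sets. So $P_K$ is weakly sequentially continuous exactly when the graph of $N_K$ is weakly sequentially closed. Apply Theorem 2.3. □

Unbounded sets can satisfy the criterion without being affine or locally compact. The construction for $p\le m$ below is the perforation of Cioranescu and Murat [5].

**Corollary 2.4.** *Let $1<p<\infty$. Solvability of (VI) for all coercive weakly continuous operators*

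1° *holds on every nonempty box $\{x\in\ell^p:x_i\in I_i\text{ for all }i\}$, where the $I_i$ are closed intervals, and in particular on the positive cone of $\ell^p$,*

2° *fails on the positive cone of $L^p[0,1]$,*

3° *holds on the positive cone of $W_0^{1,p}(\Omega)$, with $\Omega\subset\mathbb R^m$ nonempty, bounded and open, if and only if $p>m$.*

*Proof.* All three spaces embed in $L^p[0,1]$, so we need only test asymptotic invariance. For a cone it is enough to test it at $y=0$.

1° Let $x_n\rightharpoonup x$ in $K$ and $y\in K$. Replacing the first $k$ coordinates of $x_n$ by those of $y$ gives a point of $K$. Hence
$$\limsup_n\operatorname{dist}(y+x_n-x,K)\le\Big(\sum_{i>k}|(y-x)_i|^p\Big)^{1/p}.$$
Let $k\to\infty$.

2° For the Rademacher functions $r_n$ we have $0\le1+r_n\rightharpoonup1$, while $\operatorname{dist}(r_n,K)=2^{-1/p}$.

3° Let $p>m$ and $u_n\rightharpoonup u$ in $K$. Then $\varepsilon_n=\|u_n-u\|_\infty\to0$, and $u_n-u+\min\{u,\varepsilon_n\}\in K$. The correction $\min\{u,\varepsilon_n\}$ tends to $0$ in norm, since its gradient vanishes outside $\{0<u<\varepsilon_n\}$. So $K$ is asymptotically invariant.

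Now let $p\le m$. Fix a closed cube $D\subset\Omega$ and $u\in K$ with $u\ge1$ on $D$. Divide $D$ into $n^m$ equal cubes, and let $R$ be the radius of their inscribed balls. The function $\omega(t)=t^{-(m-1)/(p-1)}$ is not integrable at $0$. So there is $r\in(0,R)$ with
$$I:=\int_r^R\omega(t)\,dt=R^{-m/(p-1)}.$$
On each ball, in coordinates centred there, put
$$b_n(x)=I^{-1}\int_{\max\{|x|,r\}}^R\omega(t)\,dt,$$
and put $b_n=0$ elsewhere. Then $0\le b_n\le1$, and the integral of $|\nabla b_n|^p$ over each ball is $|S^{m-1}|R^m$. So $(b_n)$ is bounded in $W_0^{1,p}$. For $0<s<1$ we have $b_n\le\omega(s)R^{p/(p-1)}$ where $|x|\ge sR$. Hence $b_n\to0$ in $L^p$, and $u-b_n\rightharpoonup u$ in $K$.

If $K$ were asymptotically invariant, there would be $h_n\ge b_n$ with $h_n\to0$ in $W_0^{1,p}$. In each ball, $h_n\ge1$ for $|x|\le r$. Hölder's inequality along almost every ray $\sigma$ gives, for almost every $s<R$,
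$$1\le|h_n(s\sigma)|+\Big(R^{-m}\int_r^R|\nabla h_n(t\sigma)|^pt^{m-1}\,dt\Big)^{1/p}.$$
Raise this to the power $p$, integrate over the ball and sum over the balls. The total volume of the balls, which does not depend on $n$, is then at most
$$2^{p-1}\int_\Omega\big(|h_n|^p+|\nabla h_n|^p\big).$$
This is a contradiction. □

*Example.* On the positive cone of $\ell^2$, let
$$(Sx)_i=x_i\,k(x_1^2+\dots+x_i^2)+(Lx)_i-b_i,\qquad k(t)=\min\{t,3\}-2,$$
where $b\in\ell^2$ and $L$ is any bounded skew-symmetric operator. The operator $S$ has linear growth and is weakly continuous. It is coercive, since $\langle Sx,x\rangle\ge\|x\|^2-9-\|b\|\,\|x\|$. By Corollary 2.4, its complementarity problem has a solution.

For the unit vectors $e_n\rightharpoonup0$ we have $\langle Se_n,e_n\rangle\to-1$. So $S$ is not pseudomonotone in the sense of Brezis, and it does not have the weak lower semicontinuity needed in Fan's inequality. The cone has empty relative interior, so [18] does not apply either.

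**Résumé substantiel en français.** Soit $K$ un convexe fermé non vide d'un espace de Banach $X$. On suppose que $X$ est réflexif ou que $K$ est faiblement compact. On dit que $K$ est *asymptotiquement invariant* si, pour tout $y\in K$ et toute suite $x_n\rightharpoonup x$ dans $K$, la distance de $y+x_n-x$ à $K$ tend vers zéro pour chaque semi-norme $|\cdot|_M$ associée à une partie absolument convexe faiblement compacte $M$ de $X^*$.

**Théorème 2.1.** *Si $K$ est asymptotiquement invariant et si $X$ ou $Y$ est réflexif, le problème vectoriel (P), avec $\eta(x,y)=x-y$, admet une solution sous les hypothèses 1°–4° de continuité, d'acyclicité et de signe au bord. Aucune monotonie n'est requise.*

**Théorème 2.2.** *Si $K$ n'est pas asymptotiquement invariant, tout opérateur coercif et faiblement continu admet une perturbation bornée, localement lipschitzienne et faiblement continue pour laquelle (VI) n'a pas de solution.*

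**Théorème 2.3.** *S'il existe sur $K$ un opérateur coercif et faiblement continu, alors (VI) est résoluble pour tous ces opérateurs si et seulement si $K$ est asymptotiquement invariant.*

Pour un convexe faiblement compact, cette condition signifie que $K$ est un ensemble de Dunford–Pettis. Dans un espace de Hilbert, elle équivaut à la continuité séquentielle faible de la projection sur $K$. Pour le cône positif de $W_0^{1,p}(\Omega)$, où $\Omega\subset\mathbb R^m$ est un ouvert borné non vide et $1<p<\infty$, elle équivaut à $p>m$.
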